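# Exact Low-Rank Bias and Optimal Structure Learning in Generalized Autoregressive Processes with Latent Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hidden time series distort the dependency graph estimated from the observed ones. Bahadori, Liu and Xing state that in Poisson, Conway–Maxwell–Poisson and Gumbel autoregressions with $r$ hidden series and $K$ lags, the asymptotic bias of maximum likelihood has rank at most $rK$. We show that this is false: one hidden series and one lag can produce a bias of full rank. We then prove the decomposition exactly, in all three families, for a different convex estimator and without a model for the hidden dynamics. Finally, we remove the low-rank term. For sparse networks with globally influential hidden series, a sequence of convex programs estimates every coefficient at the minimax rate $\sqrt{\log p/T}$. The number $p$ of observed series may be any positive power of the sample size $T$.

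**Keywords:** Time Series Analysis, Latent Factors, Generalized Linear Models

## 1. INTRODUCTION

A collection of time series rarely contains everything that drives it. Users of a social network react to outside news, and weather stations share the effects of systems that none of them records. A model fitted to the recorded series alone mistakes these common causes for direct influence.

In linear models the resulting bias has low rank, so it can be separated from a sparse graph [6, 13]. The main theorem of Bahadori, Liu and Xing [2, Theorem 3.1] asserts the same for maximum likelihood in three generalized linear autoregressive processes (GLARPs). Their argument removes an exponential from inside an expectation (their Eqs. 25–26) and truncates a Taylor series (their Eqs. 32–33). They leave statistical guarantees open.

We make three contributions.

1. The assertion fails for maximum likelihood. With $r=K=1$, every minor of the bias can be nonzero (Theorem 3.1).
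2. It holds exactly for least squares on transformed responses, in every dimension. The rank bound $rK$ holds for all lags together, and the hidden series need not follow a GLARP (Theorem 3.2).
3. In high dimensions the decomposition holds with error $\sqrt{\log p/T}$, and its low-rank term can be removed (Theorem 3.4). This rate is optimal even if the hidden series are revealed (Proposition 4.2).

## 2. PRELIMINARIES AND RELATED WORK

**Notation.** We write $A_i$ for a row of $A$ and $A_J$ for the rows in a set $J$. The norms $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the entrywise maximum, Frobenius and nuclear norms. Positive constants $c,C$ do not depend on $p$ or $T$. "W.h.p." means with probability tending to one.

**Generalized Linear Models.** Hall, Raskutti and Willett [11] and Mark, Raskutti and Willett [18] analyze fully observed sparse GLARPs. We follow them in using martingale arguments and in bounding the rates of count processes.

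**Sparse plus Low-rank Decomposition.** Guarantees are known for Gaussian graphical models [6], linear dynamics [3, 13] and noisy matrices [1]. Our first convex program is of the type studied in [1].

**Learning with Hidden Factors.** The closest result for nonlinear links is due to Lee and Ning [15], who consider independent samples whose covariates follow a factor model. They observe that the leading bias of maximum likelihood leaves the column space of the hidden loadings. Their reweighted estimator has low-rank bias up to a remainder of order $1/d$ per row, where $d$ is the number of covariates. This remainder does not shrink with the sample size. In our setting $d=Kp$, so such a bound exceeds $T^{-1/2}$ whenever $p\ll\sqrt T$. Theorems 3.2 and 3.4 have no such term.

Du, Wasserman and Roeder [8] treat independent samples with few covariates, and estimate the loading space at rate $\min(p,T)^{-1/2}$. Chen, Fernández-Val and Weidner [7] treat a low-dimensional coefficient when $p$ and $T$ are comparable. For linear Hawkes networks, Wang and Shojaie [20] obtain the rate $T^{-2/5}$ plus a confounding term.

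We borrow several ideas. Kenney, Huang and Gu [14] estimate a Poisson log-rate from a fixed truncated Taylor series. Bonhomme, Jochmans and Weidner [4], building on [16], combine higher-order bias removal with sample splitting, for low-dimensional targets and given preliminary estimates. Lemma 3.3 is an instance of their principle. Our last step combines instruments for factors [17], the instrumental Dantzig selector [5, 9], and a median of instrumental estimates [10]. What we add is the construction of uniformly accurate preliminary estimates from one dependent trajectory, and their use to recover the whole network.

## 3. METHODOLOGY

Let $\mathbf x(t)\in\mathbb R^p$ be adapted to a filtration $\mathcal F_t$. Given $\mathcal F_{t-1}$, its coordinates are independent with laws $P_{\eta_i(t)}$, where

$$\eta(t)=b+AX_t+BZ_t,\qquad X_t=\big(\varphi(\mathbf x(t-1)),\dots,\varphi(\mathbf x(t-K))\big).\tag{1}$$

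Here $A=[A^{(1)}\cdots A^{(K)}]$, and $Z_t\in\mathbb R^q$ is any unobserved $\mathcal F_{t-1}$-measurable vector. The map $\varphi$ is the identity. For counts we also allow $\varphi(x)=\min(x,U)$ with $U\ge1$.

In the model of [2], $Z_t$ stacks $K$ lags of $r$ hidden series $\mathbf z$, so $q=rK$, and $(\mathbf x,\mathbf z)$ is itself a GLARP. We call this a *joint GLARP*.

### 3.1 Examples of GLARP

#### 3.1.1 Count data

For a known $\nu>0$, the COM-Poisson law is

$$P_\eta(k)=\frac{\theta^k}{(k!)^\nu Q(\theta)},\qquad Q(\theta)=\sum_{k\ge0}\frac{\theta^k}{(k!)^\nu},$$

with $\theta=\theta(\eta)$ chosen to make the mean $e^\eta$. The Poisson law is the case $\nu=1$.

The mean $\theta Q'/Q$ is smooth on $[0,\infty)$. Its derivative is $\mathrm{Var}_\eta/\theta>0$, and equals $1$ at zero. Hence, on any half-line $\eta\le a$,

$$\theta\asymp e^\eta\asymp\mathrm{Var}_\eta,\qquad \frac{d\log\theta}{d\eta}\le C,\qquad P_\eta(0)\ge c,\qquad P_\eta(1)\ge ce^\eta,\tag{2}$$

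and exponential moments of each order are uniformly bounded.

#### 3.1.2 Extreme value data

Here $P_\eta$ is the Gumbel law with mean $\eta$ and known scale $\sigma$.

We first examine maximum likelihood with the hidden series omitted and the intercept fitted.

**THEOREM 3.1.** *For every $p$, in both the Poisson and the Gumbel family, there is a stationary ergodic joint GLARP with $r=K=1$ and $A=0$ for which the maximum likelihood estimate of $A$ converges almost surely to a matrix $L$ with no zero minor. In particular, $\operatorname{rank}L=p$.*

Choosing another sparse part does not help. If $A'$ has at most $s$ nonzeros per column, any $k=\lfloor p/(s+1)\rfloor$ of its columns vanish on at least $k$ common rows. Thus $\operatorname{rank}(L-A')\ge k$.

An exact decomposition therefore requires a different estimator.

**THEOREM 3.2.** *For each family above there are functions $\psi_1,\psi_2,\dots$, depending only on the family, with the following property. Let $(\mathbf x(t),Z_t)$ satisfy (1) and be stationary and ergodic with finite second moments. For counts with $\nu>2$, suppose also that $\eta$ is bounded above. Let $\widehat A_T$ be the slope in the least squares regression of $(\psi_t(x_i(t)))_{i\le p}$ on $(1,X_t)$, $t\le T$. Then, almost surely,*

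$$\lim_{T\to\infty}\widehat A_T=A+L,\qquad L=B\operatorname{Cov}(Z,X)\operatorname{Cov}(X)^{-1}.$$

*In particular, $\operatorname{rank}[L^{(1)}\cdots L^{(K)}]\le q$, which is $rK$ for a joint GLARP.*

**Proof sketch.** We choose $\psi_t$ so that its conditional mean approaches $\eta$ while its size grows slowly. The regression then has the same limit as a regression of $\eta(t)$ itself. Complete proofs of all results are in the Appendix.

### 3.2 Inference

Theorem 3.2 gives no rate. To obtain one, we adapt the transformation to a preliminary estimate $\eta_0$ of $\eta$.

Fix $m$. For counts, let $\sum_{k\le m}c_k\theta^k$ be the degree-$m$ Taylor polynomial of $Q(\theta)\eta(\theta)$ at $\theta(\eta_0)$. Set $\psi(k;\eta_0)=(k!)^\nu c_k$ for $k\le m$, and zero otherwise. For Gumbel data set $\psi(x;\eta_0)=x$, which is unbiased.

**LEMMA 3.3.** *For counts, if $\eta,\eta_0\le a$ and $|\eta-\eta_0|\le1$, then*

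$$\sup_k|\psi(k;\eta_0)|\le Ce^{C|\eta_0|},\qquad |\mathbb E_\eta\psi(\cdot\,;\eta_0)-\eta|\le Ce^{C|\eta_0|}|\eta-\eta_0|^{m+1},$$

*where $C$ depends only on $a,m,\nu$.*

We observe $(\mathbf x(t),X_t)$ for $1\le t\le T=2n$. Let $a\ge1$, $s$, $q$, $K$ and $\alpha\in(0,1]$ be fixed and known, and let

$$T^\alpha\le p\le T^{1/\alpha}.$$

Put $S_t=(1,X_t,Z_t)$, and partition vectors accordingly as $v=(v_0,v_X,v_Z)$. Let $\|\cdot\|_n$ denote the root mean square over a half of the sample. We assume:

- **(A1) Sparsity.** Each row and column of $A$ has at most $s$ nonzeros. All entries of $A,B,b$ lie in $[-a,a]$. For counts, $\eta_i(t)\le a$ almost surely.
- **(A2) Global influence.** $B^\top B\succeq(p/a)I$.
- **(A3) Tails.** W.h.p. $\max_jT^{-1}\sum_te^{c|S_{tj}|}\le C_c$. This is required for every $c>0$ for counts, and for some $c>0$ for Gumbel data.
- **(A4) No collinearity.** W.h.p., on each half, the second moment matrix of $(1,Z_t)$ is at least $I/a$, and every $v$ satisfies $\|v_X\|_\infty\le a\|v\cdot S\|_n+T^{-1/5}\|v\|_1$.

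Section 4 derives (A3) and (A4) from conditions on the parameters. We assume neither stationarity nor mixing.

Set $\delta=T^{-\alpha/120}$, $m=\lceil120/\alpha\rceil$ and $R=\log^2T$. We use the convex loss $\mathcal L(x,\eta)=H(\eta)-x\eta$, where $H'=h$. For Gumbel data $h(\eta)=\eta$. For counts $h(\eta)=e^\eta$ up to $a$, continued by its tangent line.

**Algorithm 1: Linearized Sparse plus Low-Rank Recovery**

1. *Fit the factors.* On $t\le n$, minimize $\sum_{i,t}\mathcal L(x_i(t),A'_iX_t+\Theta_{it})$. Constrain every row and column of $A'$ to have $\ell_1$ norm at most $sa$, and require $\|\Theta\|_{\max}\le R$ and $\|\Theta\|_*\le R\sqrt{pn}$. Let $A''$ keep the $s$ entries of largest magnitude in each row of $A'$. Center the rows of $(A'-A'')X+\Theta$. Its top $q$ right singular vectors, multiplied by $\sqrt n$, form the rows of $\widehat Z$. Write $\widehat S_t=(1,X_t,\widehat Z_t)$.

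2. *Refit each row.* Minimize $n^{-1}\sum_{t\le n}\mathcal L(x_i(t),w\cdot\widehat S_t)+\delta^8\|w_X\|_1$ over $\|w\|_1\le R$. Set entries of $w_X$ of magnitude below $\delta^3$ to zero. Call the result $(\tilde b_i,\tilde A_i,\tilde B_i)$.

3. *Choose anchors.* Form $2s+1$ disjoint sets of $q$ rows. Build each set by repeatedly adding the unused row of $\tilde B$ farthest from the span of the rows already in it.

4. *Linearize.* For each target row $i$, let $\Omega$ consist of $i$ and all anchors. For $t>n$, let $\widehat Z_t$ minimize $\sum_{k\notin\Omega}\mathcal L(x_k(t),\tilde b_k+\tilde A_kX_t+\tilde B_k\zeta)$ over $\|\zeta\|_2\le R$. For $k\in\Omega$, set
$$\tilde\eta_k(t)=\min\{a,\tilde b_k+\tilde A_kX_t+\tilde B_k\widehat Z_t\},\qquad y_k(t)=\psi(x_k(t);\tilde\eta_k(t)).$$

5. *Regress.* For each anchor set $J$, put $V_t=\tilde B_J^{-1}(y_J(t)-\tilde b_J-\tilde A_JX_t)$. Minimize $\|w_X\|_1$ subject to
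$$\Big\|\frac1n\sum_{t>n}\big(y_i(t)-w\cdot(1,X_t,V_t)\big)\widehat S_t\Big\|_\infty\le\lambda,$$
and set $\widehat A^J_i=w_X$.

6. *Return* the entrywise median $\widehat A$ of the matrices $\widehat A^J$.

Apart from elementary operations, this takes one singular value decomposition and polynomially many convex programs.

**THEOREM 3.4.** *Assume (A1)–(A4). Let $\lambda=\Lambda\sqrt{\log p/T}$, where the constant $\Lambda$ is large enough in terms of the family and the constants above. Then, w.h.p.:*

*(a) For every anchor set $J$, we have $\widehat A^J=A+L^J+E^J$, with $\operatorname{rank}L^J\le q$ and $\max_i\|E_i^J\|_1\le C\lambda$.*

*(b) $\|\widehat A-A\|_{\max}\le C\lambda$.*

Thresholding $\widehat A$ at $C\lambda$ therefore recovers the dependency graph whenever all nonzero coefficients exceed $2C\lambda$ in magnitude.

## 4. SCOPE AND OPTIMALITY

**PROPOSITION 4.1.** *Assume (A1), and start all series from zero. After enlarging $a$, conditions (A3) and (A4) hold in each of the following cases.*

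*(i) The process is a joint GLARP whose hidden rows have intercepts and $\ell_1$ norms bounded by $a$. For counts, the hidden predictors are also at most $a$. For Gumbel data, every row of the joint coefficient matrix has $\ell_1$ norm at most $1-1/a$.*

*(ii) $Z_t$ is any deterministic sequence bounded by $a$ that satisfies the first part of (A4). For Gumbel data, $\max_i\|A_i\|_1\le1-1/a$.*

For counts, the upper bound on the predictors in (i) holds with nonpositive coefficients, or with coefficients of either sign and a saturating $\varphi$.

**PROPOSITION 4.2.** *Fix $b,B,Z$ such that $A=0$ falls under case (ii). For large $T$ and any estimator, even one given $b,B,Z$, there is an $A$ in case (ii) with one nonzero entry for which $\|\widehat A-A\|_{\max}\ge c\sqrt{\log p/T}$ with probability at least $1/2$.*

## 5. CONCLUSION

Hidden series can give maximum likelihood a bias of full rank. Transforming the responses restores an exact low-rank bias, and in sparse networks this bias can be removed at no cost in the rate. The results are theoretical: the exponents in Algorithm 1 are conservative, and its constants grow quickly as $\alpha$ decreases. We leave open the optimal rate for fixed $p$ and the dependence on growing $s$ and $q$.

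## 6. REFERENCES

[1] A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation. *Ann. Statist.*, 2012.

[2] M. T. Bahadori, Y. Liu, E. P. Xing. Fast structure learning in generalized stochastic processes with latent factors. *KDD*, 2013.

[3] S. Basu, X. Li, G. Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. arXiv:1812.03568.

[4] S. Bonhomme, K. Jochmans, M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

[5] E. Candès, T. Tao. The Dantzig selector. *Ann. Statist.*, 2007.

[6] V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.

[7] M. Chen, I. Fernández-Val, M. Weidner. Nonlinear factor models for network and panel data. *J. Econometrics*, 2021.

[8] J.-H. Du, L. Wasserman, K. Roeder. Simultaneous inference for generalized linear models with unmeasured confounders. arXiv:2309.07261.

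[9] E. Gautier, A. Tsybakov. High-dimensional instrumental variables regression and confidence sets. Preprint, 2011.

[10] C. Han. Detecting invalid instruments using $L_1$-GMM. *Economics Letters*, 2008.

[11] E. Hall, G. Raskutti, R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.

[12] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[13] A. Jalali, S. Sanghavi. Learning the dependence graph of time series with latent factors. *ICML*, 2012.

[14] T. Kenney, T. Huang, H. Gu. Poisson PCA. arXiv:1904.11745.

[15] I. Lee, Y. Ning. G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.

[16] L. Mackey, V. Syrgkanis, I. Zadik. Orthogonal machine learning: power and limitations. *ICML*, 2018.

[17] A. Madansky. Instrumental variables in factor analysis. *Psychometrika*, 1964.

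[18] B. Mark, G. Raskutti, R. Willett. Network estimation from point process data. arXiv:1802.04838.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] X. Wang, A. Shojaie. Causal discovery in high-dimensional point process networks with hidden nodes. arXiv:2109.10947.

## Appendix

### Proof of Theorem 3.1

In both examples, the average log-likelihood of a row is concave and converges by the ergodic theorem. We find a stationary point near which the limit is finite and strictly concave. Pointwise convergence of concave functions on an open convex set is locally uniform [19, Theorem 10.8], so the estimates converge to that point.

We use the positivity of the generalized Vandermonde determinant $\det(w_i^{n_j})$ for $0<w_1<\dots<w_k$ and $n_1<\dots<n_k$. Write $z_0=z(t-2)$ and $z_1=z(t-1)$.

*Poisson.* Take distinct $B_i<0$ and put $f_i(z)=e^{B_iz}$. Give $x_i(t)$ the rate $\epsilon f_i(z(t-1))$, and give $z(t)$ the rate $e^{Dz(t-1)}$ with $D<0$. The chain $z$ moves to zero with probability at least $1/e$ from every state, so there is a stationary ergodic version.

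For row $i$, write the fitted intercept as $\log\epsilon+\beta$ and the slope as $l$. The population score equations are

$$\mathbb Ef_i(z_1)=e^\beta\mathbb EW,\qquad \mathbb E[f_i(z_1)f_j(z_0)]=e^{\beta+l_j}\mathbb E[f_j(z_0)W],$$

where $W=\exp\{\epsilon\sum_jf_j(z_0)(e^{l_j}-1)\}$. At $\epsilon=0$ the Jacobian in $(\beta,l)$ is triangular and invertible. By the implicit function theorem,

$$\lim_{\epsilon\to0}L_{ij}=\log\frac{\mathbb E[f_i(z_1)f_j(z_0)]}{\mathbb Ef_i(z_1)\,\mathbb Ef_j(z_0)}.\tag{3}$$

Now let $D\to-\infty$. Since $\mathbb P(z_0>0,z_1>0)\le e^D$, stationarity gives $\mathbb P(z_0=0)\to\pi_0=(2-e^{-1})^{-1}$. Hence

$$\mathbb E[1-f_i(z_1)]\to g_i=\pi_0\big(1-\exp(e^{B_i}-1)\big)\in(0,\tfrac12),$$

and $\mathbb E[f_i(z_1)f_j(z_0)]\to1-g_i-g_j$. The numbers $w_i=g_i/(1-g_i)\in(0,1)$ are distinct, and (3) tends to

$$\log(1-w_iw_j)=-\sum_{n\ge1}\frac{w_i^nw_j^n}{n}.$$

By Cauchy–Binet, each minor of this matrix is a sum of nonzero terms of one sign. Choose $-D$ large, and then $\epsilon$ small.

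*Gumbel.* By scaling, take $\sigma=1$. Let $z(t)=z(t-1)/2+e_0(t)$ and $x_j(t)=B_jz(t-1)+e_j(t)$, with $B_j=\epsilon j$ and independent centered Gumbel noises.

The cumulant generating function of the noise is $\kappa(u)=\log\Gamma(1-u)-\gamma_Eu$ for $u<1$, where $\gamma_E$ is Euler's constant. The inverse $g$ of $\kappa'$ is an increasing analytic map from $\mathbb R$ onto $(-\infty,1)$. It is therefore not a polynomial, and infinitely many of its Taylor coefficients $g_n$ at zero are nonzero.

Let $\kappa_z$ be the cumulant generating function of the stationary law of $z$. All series are centered, so the population loss of row $i$ at location $\beta+l\cdot\mathbf x(t-1)$ is $-\beta+e^\beta\mathbb E e^{l\cdot\mathbf x(t-1)-x_i(t)}$. Thus $l$ minimizes

$$\sum_j\kappa(l_j)+\kappa_z(l\cdot B-B_i/2).$$

Its stationarity equations are

$$l_j=g(\tau_iB_j),\qquad \tau_i=-\kappa_z'\Big(\sum_jB_jg(\tau_iB_j)-B_i/2\Big).$$

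For small $\epsilon$, the implicit function theorem gives an analytic solution $\tau_i=\epsilon i\operatorname{Var}(z)/2+O(\epsilon^2)$. So $L_{ij}=\sum_ng_n\tau_i^nB_j^n$.

Expand a $k\times k$ minor by Cauchy–Binet. The lowest power of $\epsilon$ comes only from the first $k$ exponents $n_1,\dots,n_k$ with $g_n\ne0$. Its coefficient is a nonzero multiple of $\det(i^{n_l})\det(j^{n_l})\neq0$. All minors are therefore nonzero for small $\epsilon>0$. ∎

### Proof of Theorem 3.2

The matrix $\operatorname{Cov}(X)$ is invertible. Indeed, a nonzero combination of $X_t$ has positive conditional variance given the past of the most recent lag that it uses. For Gumbel data take $\psi_t(x)=x$, and apply the ergodic theorem.

For counts, we first find finitely supported functions $\chi_m$ with

$$|\mathbb E_\eta\chi_m-\eta|\le1/m+|\eta|\,\mathbf 1\{|\eta|>m\},\tag{4}$$

for all $\eta$ if $\nu\le2$, and for all $\eta\le m$ otherwise.

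Let $F$ be continuous, equal to $\eta$ on $[-m,m]$, zero for $|\eta|\ge m+1$, and between $0$ and $\eta$ elsewhere. As a function of $\theta$, it lies in $C_0[0,\infty)$. The expectations of finitely supported functions form the span of $\{\theta^k/Q(\theta)\}$. It suffices to approximate $F$ uniformly from this span. On $\eta\le m$, apply the Weierstrass theorem to $FQ$.

For $\nu\le2$ the span is dense in all of $C_0[0,\infty)$. To see this, let a finite signed measure $\mu$ annihilate it. Substitute $\theta=u^2$ in $\mu/Q$ and symmetrize in $u$. All moments of the resulting measure vanish. Its total variation integrates $e^{|u|}$, because

$$Q(u^2)\ge\sum_k\frac{u^{2k}}{(k!)^2}\ge\cosh u.$$

Its Fourier transform is thus analytic in a strip and identically zero. So $\mu=0$, and the Riesz and Hahn–Banach theorems give density. This proves (4).

Set $\chi_0=0$ and $\psi_t=\chi_{m(t)}$, where $m(t)\to\infty$ slowly enough that $\|\psi_t\|_\infty\le t^{1/4}$. The vectors

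$$\big(\psi_t(x_i(t))-\mathbb E_{\eta_i(t)}\psi_t\big)(1,X_t)$$

are martingale differences with second moments $O(\sqrt t)$. Since $\sum_t t^{-3/2}<\infty$, their averages tend to zero almost surely.

By (4) and the ergodic theorem, for every $m$ the averages of $|\mathbb E_{\eta_i(t)}\psi_t-\eta_i(t)|\,\|(1,X_t)\|$ have limit superior at most

$$\mathbb E\big[(1/m+|\eta_i|\mathbf 1\{|\eta_i|>m\})\,\|(1,X)\|\big].$$

This tends to zero as $m\to\infty$. The normal equations therefore have the same limit as those with response $\eta(t)$. The limiting slope is $\operatorname{Cov}(\eta,X)\operatorname{Cov}(X)^{-1}=A+L$. ∎

### Proof of Lemma 3.3

We have $\eta(\theta)=\log\theta+\log(Q'/Q)$, and the second term is smooth on $[0,\infty)$. Hence $|(Q\eta)^{(k)}(\theta)|\le C\theta^{-k-1}$ for $k\le m+1$ and $0<\theta\le\theta(a)$. Together with (2), this bounds the coefficients $c_k$.

Next, $\mathbb E_\eta\psi=Q(\theta)^{-1}\sum_kc_k\theta^k$ and $Q\ge1$, so the bias is at most the Taylor remainder. By (2), $\theta(\eta)\asymp e^{\eta_0}$ and $|\theta(\eta)-\theta(\eta_0)|\le C|\eta-\eta_0|$. The second bound follows. ∎

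### Proof of Theorem 3.4

Write $u\lesssim v$ if $u\le T^{o(1)}v$ w.h.p., uniformly in all indices. Note that $1/p$ and $1/T$ are at most $\delta^{120}$. By (A3), $\max|S_{tj}|=O(\log T)$ w.h.p. For counts this improves to $o(\log T)$, since $c$ is arbitrary, and so $e^{|\eta_i(t)|}\lesssim1$.

**Noise.** Suppose $\zeta_t$ is adapted, $W_t\ge0$ is predictable, and $\mathbb E[e^{u\zeta_t}\mid\text{past}]\le e^{u^2W_t^2}$ whenever $|u|W_t\le1$. The exponential supermartingale of $\zeta_t\mathbf 1\{W_t\le w\}$ gives

$$\mathbb P\Big(\Big|\sum\zeta_t\Big|\ge x,\ \sum W_t^2\le v,\ \max W_t\le w\Big)\le2e^{-\min\{x^2/(4v),\,x/(2w)\}}.\tag{5}$$

The noises $\xi_i(t)=x_i(t)-h(\eta_i(t))$ are conditionally independent, centered and uniformly subexponential. By (5) and union bounds,

$$|\xi_i(t)|\lesssim1,\qquad \Big|\frac1n\sum_{t\le n}\xi_i(t)S_{tj}\Big|\lesssim\delta^{60},\qquad \Big\|\frac1p\sum_k\xi_k(t)B_k\Big\|\lesssim\delta^{60}.\tag{6}$$

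For $i\ne k$, the products $\xi_i(t)\xi_k(t)$ are martingale differences. So the first-half noise matrix satisfies $\mathbb E\operatorname{tr}[(\xi\xi^\top)^2]\le C(pn^2+p^2n)$. Markov's inequality gives

$$\|\xi\|_{\rm op}\lesssim\delta^{30}\sqrt{pn}.\tag{7}$$

**Loss.** Over any set of pairs $(i,t)$, let $\overline{\mathcal L}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the average loss, average product and root mean square. If $\max|\eta'-\eta|\lesssim1$, then for any $\eta''$,

$$\overline{\mathcal L}(\eta')-\overline{\mathcal L}(\eta)\ge T^{-o(1)}\|\eta'-\eta\|^2-\langle\xi,\eta'-\eta\rangle,\tag{8}$$

$$|\overline{\mathcal L}(\eta'')-\overline{\mathcal L}(\eta')|\lesssim\|\eta''-\eta'\|+\|\eta''-\eta'\|^2.\tag{9}$$

For (8), note that $h'\ge T^{-o(1)}$ within distance one of $\eta$. By convexity, $H(\eta+u)-H(\eta)-h(\eta)u\ge T^{-o(1)}\min(u^2,|u|)$. For (9), use $0\le h'\le C$ and $|h(\eta')-x|\lesssim1$.

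**Sparse directions.** On either half, for $e\ge0$,

$$\|v_X\|_1\le C\|v_X\|_\infty+e\quad\Longrightarrow\quad\|v\|_1\le C'(\|v\cdot S\|_n+e).\tag{10}$$

Indeed, (A3) and the first part of (A4) give $|v_0|+\|v_Z\|_1\le C(\|v\cdot S\|_n+\|v_X\|_1)$. Apply the second part of (A4) and absorb the term $T^{-1/5}\|v\|_1$.

**Step 1.** The true pair $A$, $\Theta^*=b\mathbf 1^\top+BZ$ is feasible, since $\Theta^*$ has rank at most $q+1$ and entries $O(\log T)$. Put $\Delta=A'-A$ and $M=\Theta-\Theta^*$. By optimality and (6)–(8),

$$\|\Delta X+M\|_F\lesssim\delta^{15}\sqrt{pn}.$$

To separate the two terms, let $\Pi$ project onto the top $d=\lceil\delta^{-24}\rceil$ left singular vectors of $M$. Since $\|(I-\Pi)M\|_F\le\|M\|_*/\sqrt d$,

$$\|(I-\Pi)\Delta X\|_F\lesssim\delta^{12}\sqrt{pn}.$$

The rows and columns of $\Delta$ have bounded $\ell_1$ norm, and $\|\Pi_i\|_2^2=\Pi_{ii}$. Hence $\|(\Pi\Delta)_i\|_1\le C\sqrt{p\Pi_{ii}}$ and $\|(\Pi\Delta)_i\|_\infty\le C\sqrt{\Pi_{ii}}$. Applying (A4) to row $i$ of $(I-\Pi)\Delta$ gives

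$$\|\Delta_i\|_\infty\le a\|((I-\Pi)\Delta)_iX\|_n+C\delta^{24}\big(1+\sqrt{p\Pi_{ii}}\big)+C\sqrt{\Pi_{ii}}.$$

As $\operatorname{tr}\Pi=d$, we obtain $p^{-1}\sum_i\|\Delta_i\|_\infty^2\lesssim\delta^{24}$.

The row $A''_i-A_i$ has at most $2s$ nonzeros, each of magnitude at most $2\|\Delta_i\|_\infty$. Let $Y$ be the centered matrix of Step 1, and let $Y_0=B(Z-\bar Z\mathbf 1^\top)$, where $\bar Z$ is the first-half mean. Their difference is the centered version of $\Delta X+M-(A''-A)X$. Thus $\|Y-Y_0\|_F\lesssim\delta^{12}\sqrt{pn}$.

By (A2) and (A4), $Y_0$ has rank $q$ and least nonzero singular value at least $c\sqrt{pn}$. Let $P$ project onto the top $q$ right singular vectors of $Y$. Since $YP$ is a best rank-$q$ approximation of $Y$, we have $\|Y_0(I-P)\|_F\le2\|Y-Y_0\|_F$. So the sines of the principal angles between the two right singular spaces are $\lesssim\delta^{12}$. Therefore, for some orthogonal $G$,

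$$\|\widehat Z-Z'\|_F\lesssim\delta^{12}\sqrt n,\qquad Z'_t=G\Sigma_Z^{-1/2}(Z_t-\bar Z),$$

where $\Sigma_Z$ is the first-half sample covariance.

This affine map and its inverse are bounded, by (A3) and (A4). Rewrite (1) in terms of $Z'_t$ for all $t$. This leaves $A$ and $\eta$ unchanged, and preserves (A1)–(A4), (6) and (10) up to constants. We now drop the prime.

**Step 2.** For feasible $w$, replacing $\widehat S$ by $S$ changes the loss by $\lesssim\delta^{12}$, by (9). Let $w$ be the minimizer and $v=w-(b_i,A_i,B_i)$. By (6) and (8),

$$T^{-o(1)}\|v\cdot S\|_n^2+\delta^8\big(\|w_X\|_1-\|A_i\|_1\big)\lesssim\delta^{12}.$$

Hence $\|v\cdot S\|_n\lesssim\delta^4$ and $\|v_X\|_1\le2s\|v_X\|_\infty+T^{o(1)}\delta^4$. By (10), $\|v\|_1\lesssim\delta^4$. After thresholding, for every $i$,

$$\operatorname{supp}\tilde A_i\subseteq\operatorname{supp}A_i,\qquad \|(\tilde b_i,\tilde A_i,\tilde B_i)-(b_i,A_i,B_i)\|_1\le C\delta^3.\tag{11}$$

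**Step 3.** By (A2) and (11), $\tilde B^\top\tilde B\succeq cpI$, even after deleting a bounded number of rows. So every unit vector has inner product of magnitude at least $\sqrt c$ with some unused row. Each selected row is thus at distance at least $\sqrt c$ from the preceding span. This gives $|\det\tilde B_J|\ge c^{q/2}$, and hence $\|\tilde B_J^{-1}\|\le C$.

**Step 4.** Fix $i$ and $t>n$. The vector $Z_t$ is feasible. For feasible $\zeta$, replacing the estimated coefficients by the true ones moves each predictor by $\lesssim\delta^3$. Apply (8) and (9) over $k\notin\Omega$. Since $|\Omega|$ is bounded, (A2) and (6) give $\|\widehat Z_t-Z_t\|^2\lesssim\delta^3$. So w.h.p., for all $i$, $t>n$ and $k\in\Omega$,

$$\|\widehat Z_t-Z_t\|\le\delta,\qquad|\tilde\eta_k(t)-\eta_k(t)|\le\delta.\tag{12}$$

The set $\Omega$ is $\mathcal F_n$-measurable. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the $x_k(t)$ with $k\notin\Omega$. Both $\widehat S_t$ and $\tilde\eta_k(t)$ are $\mathcal G_t$-measurable. For $k\in\Omega$, the law of $x_k(t)$ given $\mathcal G_t$ is still $P_{\eta_k(t)}$. Lemma 3.3 and (12) give, w.h.p.,

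$$|\mathbb E[y_k(t)\mid\mathcal G_t]-\eta_k(t)|\le T^{o(1)}\delta^{m+1}\le1/T.$$

For Gumbel data this bias is zero.

Apply (5) to $(y_k(t)-\mathbb E[y_k(t)\mid\mathcal G_t])\widehat S_{tj}$, with $\mathcal G_t$ as the past. We may take $W_t=Ce^{C|\tilde\eta_k(t)|}|\widehat S_{tj}|$ for counts, and $W_t=C|\widehat S_{tj}|$ for Gumbel data. Each $\eta_k(t)$ involves at most $s+q+1$ coordinates of $S_t$. So (12), Hölder's inequality and (A3) give $\sum_tW_t^2\le Cn$ and $\max_tW_t\lesssim1$. A union bound yields, w.h.p. for all $i$ and $k\in\Omega$,

$$\Big\|\frac1n\sum_{t>n}(y_k(t)-\eta_k(t))\widehat S_t\Big\|_\infty\le C\sqrt{\log p/T}.\tag{13}$$

**Step 5.** Put

$$\Gamma=(\Gamma_0,\Gamma_X,\Gamma_Z)=\tilde B_J^{-1}(b_J-\tilde b_J,\ A_J-\tilde A_J,\ B_J-\tilde B_J).$$

Its rows have $\ell_1$ norm $O(\delta^3)$. By (11), column $j$ of $\Gamma_X$ vanishes whenever column $j$ of $A_J$ does. Also,

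$$V_t=\bar V_t+\tilde B_J^{-1}(y_J(t)-\eta_J(t)),\qquad \bar V_t=Z_t+\Gamma S_t.$$

Solving for $Z_t$ gives $\eta_i(t)=w^*\cdot(1,X_t,\bar V_t)$, where $w^*$ has bounded $\ell_1$ norm and

$$w^*_X=A_i+L_i^J,\qquad L^J=-B(I+\Gamma_Z)^{-1}\Gamma_X.\tag{14}$$

The matrix $L^J$ has rank at most $q$, and $w_X^*$ has at most $(q+1)s$ nonzeros.

By (13), $w^*$ is feasible when $\Lambda$ is large. For a minimizer $w$, the error $v=w-w^*$ therefore satisfies $\|v_X\|_1\le2(q+1)s\|v_X\|_\infty$.

By (12), (13) and the bound on $\Gamma$, the averages of $\widehat S_t(1,X_t,V_t)^\top$ and $S_tS_t^\top$ differ by $o(1)$ entrywise. Subtracting the constraints for $w$ and $w^*$ gives

$$\|v\cdot S\|_n^2\le2\lambda\|v\|_1+o(1)\|v\|_1^2.$$

Now (10) gives $\|v\|_1\le C\lambda$, which proves (a).

**Step 6.** Column $j$ of $A$ has at most $s$ nonzeros, so it vanishes on at least $s+1$ of the $2s+1$ disjoint anchor sets. For those sets, column $j$ of $L^J$ is zero by (14). A majority of the numbers $\widehat A^J_{ij}$ thus lie within $C\lambda$ of $A_{ij}$, and so does their median. This proves (b). ∎

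### Proof of Proposition 4.1

Let $\mathbf u=(\mathbf x,\mathbf z)$. In case (ii), take $\mathbf u=\mathbf x$, set $r=0$, and regard $b+BZ_t$ as a bounded time-varying intercept. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-K-1}]$.

We use the following fact. If $Y_t$ is $\mathcal F_{t-1}$-measurable with uniformly bounded moments of each order, then on either half

$$\Big|\frac1n\sum_t(Y_t-\mathbb E_tY_t)\Big|\le T^{-0.45}\tag{15}$$

outside an event of probability $O(T^{-k})$, for every $k$. To prove it, split the sum by residues of $t$ modulo $K$. Each part is a martingale whose moment of order $2j$ is $O(T^j)$, by Burkholder's inequality [12]. Now apply Markov's inequality.

**Tails.** For counts, the conditional exponential moments of $u_j(t)$ are bounded, and (15) gives (A3).

For Gumbel data, $|u_j(t)|$ is at most $C+|e_j(t)|$ plus a combination of lagged absolute values with total weight at most $1-1/a$. Here $e_j(t)$ is the noise. Minkowski's inequality bounds the moments of $u_j(t)$. By convexity, $M=\max_jT^{-1}\sum_te^{c|u_j(t)|}$ satisfies

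$$M\le(1-1/a)M+1+\max_j\frac1T\sum_te^{ca(C+|e_j(t)|)}.$$

For small $c$, the i.i.d. summands have enough finite moments for a union bound over $j$. The last term is then bounded w.h.p., which gives (A3).

**Reduction of (A4).** Define $|v|_0^2=n^{-1}\sum_t\mathbb E_t(v\cdot S_t)^2$. By (15) and (A3), w.h.p.,

$$\|v\cdot S\|_n^2\ge|v|_0^2-T^{-0.45}\|v\|_1^2,\qquad\frac1n\sum_t\mathbb E_t|\eta_j(t-\ell)|\le C,\tag{16}$$

for all $v$, all observed or hidden series $j$, and all $\ell\le K$. Also $|v|_0\le C\|v\|_1$. It suffices to prove $|v|_0\ge c\|v_X\|_\infty$ and, in case (i), $|v|_0\ge c\|v\|_2$ when $v_X=0$. In these lower bounds we discard the times $t\le K$.

**Observed coordinates.** Let $v_*$ be the coefficient of $\varphi(x_j(t-\ell))$. Let $\pi$ be the conditional density of $\omega=(\mathbf u(t-K),\dots,\mathbf u(t-1))$ given $\mathcal F_{t-K-1}$. Obtain $\omega'$ by adding one to $x_j(t-\ell)$. Let $\mathcal E$ be the event $\{x_j(t-\ell)=0\}$ for counts, and the whole space for Gumbel data.

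On $\mathcal E$, this shift changes $v\cdot S_t$ by $v_*$. Since $y^2+(y+v_*)^2\ge v_*^2/2$,

$$\mathbb E_t(v\cdot S_t)^2\ge\frac{v_*^2}4\,\mathbb E_t\big[\mathbf 1_{\mathcal E}\min\{1,\pi(\omega')/\pi(\omega)\}\big].$$

The shift changes only the factors of $\pi$ belonging to that coordinate and to its at most $K(s+r)$ children.

- For counts, by (2), its own factor is multiplied by at least $ce^{-|\eta_j(t-\ell)|}$. The log-probability of a child with value $k$ changes by at most $C(1+k)$.
- For Gumbel data, each affected log-density changes by at most $C(1+\exp(-e/\sigma))$, where $e$ is its noise. This has bounded mean.

Thus on $\mathcal E$ the ratio is at least $e^{-W}$, where $W\ge0$ and $\mathbb E_tW\le C(1+\mathbb E_t|\eta_j(t-\ell)|)$. Since $\mathbb E_t\mathbf 1_{\mathcal E}\ge c$, Jensen's inequality gives $\mathbb E_t[\mathbf 1_{\mathcal E}e^{-W}]\ge c\exp(-\mathbb E_tW/c)$. Applying Jensen again over $t$ and using (16), we get $|v|_0^2\ge cv_*^2$.

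**Hidden coordinates.** Let $v_X=0$, and let $v^{(\ell)}$ be the block of $v_Z$ at lag $\ell$. Suppose first that the blocks at smaller lags vanish. Given $\mathcal F_{t-\ell-1}$, the variables $\varphi(z_k(t-\ell))$ are independent with variances at least $ce^{-|\eta_k(t-\ell)|}$. So Jensen's inequality and (16) give $|v|_0\ge c\|v^{(\ell)}\|_2$.

In general, the triangle inequality then gives

$$\|v^{(\ell)}\|_2\le C\Big(|v|_0+\sum_{\ell'<\ell}\|v^{(\ell')}\|_2\Big).$$

Induction on $\ell$ bounds $\|v_Z\|_2$ by $C|v|_0$. Finally, $|v_0|\le|v|_0+C\|v_Z\|_1$. ∎

### Proof of Proposition 4.2

For $j=2,\dots,p$, let $\mathbb P_j$ be the model whose only nonzero coefficient is $A^{(1)}_{1j}=-\gamma$, with $\gamma>0$ small. Let $\mathbb P_0$ be the model with $A=0$. These models differ only in the conditional law of $x_1$.

Changing a predictor by $u$ costs at most $Cu^2$ in Kullback–Leibler divergence for counts, by (2). For Gumbel data it costs at most $Cu^2e^{|u|/\sigma}$. Here $u=-\gamma\varphi(x_j(t-1))$, and $x_j$ is uniformly subexponential. The chain rule gives $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le CT\gamma^2$.

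Take $\gamma=c\sqrt{\log p/T}$ with $c$ small. By Fano's inequality, every rule for identifying $j$ fails with probability at least $1/2$ under some $\mathbb P_j$. An estimate with entrywise error below $\gamma/2$ would identify $j$. ∎
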